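# A short convergence proof for an inexact proximal bundle method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the global convergence theorem of Chua and Lin for their inexact bundle method, which minimizes a convex sup-function with an open domain. The theorem concerns runs with infinitely many iterations, oracle errors at most $\delta$, and nonincreasing proximal metrics with a positive definite limit. It states that the stability centers are asymptotically $\delta$-optimal. We show that if this failed, the proximal weights would be bounded above and away from zero, and one ascent inequality would then give a contradiction. The proof needs no case analysis of the asymptotic behavior of the run, no minimax theorem and no second derivatives.

## 1. Introduction

Let $\mathbb{E}$ be a Euclidean space. This paper concerns the problem

$$\text{(Min)}\qquad \inf_{x\in\mathbb{E}} f(x),\qquad f(x)=\sup_{w\in\mathcal{W}}f_w(x),$$

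where $D:=\operatorname{dom}f$ is open and convex, and the following properties hold.

(a) The index set $\mathcal{W}\subseteq\mathbb{R}^p$ is compact and convex.

(b) Each $f_w$ is a closed proper convex function with domain $D$.

(c) For each $x\in D$, the function $w\mapsto f_w(x)$ is concave and continuous on $\mathcal{W}$.

(d) Each $f_w$ is differentiable on $D$, and $(x,w)\mapsto\nabla f_w(x)$ is continuous on $D\times\mathcal{W}$.

Chua and Lin [1] put the duals of a class of convex cone programs in this form and proposed an inexact proximal bundle method for (Min). Our aim is a simpler proof of their convergence theorem [1, Theorem 2.3]. They also assume that $\nabla f_w$ is differentiable, which we shall not need.

### 1.1. The proximal bundle method

A proximal bundle method minimizes a lower model of $f$ plus a weighted squared distance to a *stability center*. The resulting *trial point* either becomes the new center (a *descent step*) or only serves to improve the model (a *null step*). When function values are inexact, the descent predicted by the model can be negative. Kiwiel [8] dealt with this by lowering the weight when noise is detected, and by allowing the weight to rise only after a test on the linearization error. The method of [1] combines these rules with variable metrics and with nonpolyhedral models of the kind used by Helmberg and Rendl [5].

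The analyses in [8] and [1] are the closest to ours. Both sort the runs of the method by their asymptotic behavior and treat each type separately. In [1] there are six types. With finitely many descent steps, the weights may approach zero, be unbounded, or do neither; the unbounded case is referred to [8, Lemma 3.5]. With infinitely many descent steps, the centers may be unbounded or bounded, and in the bounded case their approximate values may or may not stay above some value of $f$.

De Oliveira, Sagastizábal and Lemaréchal [10] give a unified theory for many inexact oracles and real-valued objectives. It also treats infinite sequences of weight corrections, null steps and descent steps separately. The more recent analyses of Díaz and Grimmer [3] and of Liao and Zheng [9] give convergence rates, but assume an exact oracle.

### 1.2. Contributions and organization

We replace the case analysis by one argument. Suppose that some point $z$ is better, by a fixed margin, than the approximate value at every center. This gives one inequality, (2.9) below, for all trial points, including those discarded because of noise. The inequality shows that a very small weight is never lowered and a very large weight is never raised. The predicted descent is then bounded away from zero. Hence the run ends in null steps, each of which increases a bounded quantity by a fixed amount, and this is impossible.

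The simplification comes from bounding the weights over the whole run before counting descent steps, so that vanishing weights, exploding weights and unbounded centers never have to be analyzed. We also use only the max–min form in which the subproblem is actually solved. This removes the minimax and implicit function theorems of [1, Proposition 2.1] and the comparison of consecutive trial points in [1, Lemma 2.3]. Apart from basic properties of convex functions, everything used is proved here.

Several ingredients are known. The distance argument in Lemma 2.2 is standard; see Correa and Lemaréchal [2] and [1, Proposition 2.4]. Inequality (2.9) is the usual optimality estimate of [8, 1], evaluated at $z$. The upper bound on the weights is a quantitative form of Kiwiel's use of his linearization test [8]. The final ascent inequality adapts the classical two-cut estimate for aggregation [6, 7, 3] to sup-functions, and it can be read as a Frank–Wolfe step on the dual subproblem [4].

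Section 2 describes the algorithm and proves the theorem. Section 3 concludes.

### 1.3. Notations and terminology

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $\mathbb{E}$. Iteration $k$ uses a self-adjoint positive definite operator $\mathcal{M}_k$. We set $\langle x,y\rangle_k=\langle x,\mathcal{M}_ky\rangle$, with induced norm $\|\cdot\|_k$ and dual norm $\|g\|_k^*=\langle g,\mathcal{M}_k^{-1}g\rangle^{1/2}$. A point $x$ is *$\delta$-optimal* if $f(x)\le\inf f+\delta$.

## 2. The inexact bundle method and its convergence

### 2.1. Trial points and optimality measures

At iteration $k$ the method holds a center $\hat x^k\in D$, an approximate value $\hat f^k$, a nonempty compact convex set $\widehat{\mathcal{W}}^k\subseteq\mathcal{W}$ and a weight $\nu>0$. With

$$L(y,v)=f_v(y)+\frac{\nu}{2}\|y-\hat x^k\|_k^2,$$

it computes

$$w\in\arg\max_{v\in\widehat{\mathcal{W}}^k}\ \min_y L(y,v),\qquad x=\arg\min_y L(y,w). \tag{2.1}$$

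The minima exist by closedness and strong convexity. The maximum exists because an infimum of continuous functions is upper semicontinuous. Since $x$ lies in the open set $D$,

$$\nabla f_w(x)=\nu\mathcal{M}_k(\hat x^k-x). \tag{2.2}$$

The *predicted descent* $\vartheta$ and the *optimality measure* $\varpi$ are defined by

$$\vartheta=\hat f^k-f_w(x),\qquad \phi=\nu\|x-\hat x^k\|_k,\qquad \tau=\vartheta-\frac{\phi^2}{\nu},\qquad \varpi=\max\{\phi,\tau\}. \tag{2.3}$$

By (2.2), $\phi=\|\nabla f_w(x)\|_k^*$.

Gradients can blow up near the boundary of $D$. The following lemma will bound them at the trial points.

**Lemma 2.1.** *Let $\{y^k\}\subseteq\mathbb{E}$ be bounded, and let $\rho>0$ and $C\in\mathbb{R}$. If $(x^k,w^k)\in D\times\mathcal{W}$ and*

$$f_{w^k}(x^k)+\rho\|x^k-y^k\|^2\le C\quad\text{for all }k,$$

*then $\nabla f_v(x^k)$ is bounded uniformly in $k$ and $v\in\mathcal{W}$.*

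*Proof.* Fix $q\in D$. Both $f_w(q)$ and $\nabla f_w(q)$ are bounded on $\mathcal{W}$, so the gradient inequality at $q$ gives $f_{w^k}(x^k)\ge-C'(1+\|x^k\|)$ for some $C'$. Hence $\{x^k\}$ is bounded. By (a) and (d), it suffices to show that each of its accumulation points $\bar x$ lies in $D$.

Pass to a subsequence with $(x^k,w^k)\to(\bar x,\bar w)$. For fixed $t\in(0,1)$, define $q_t$ and $q^k$ by

$$q_t=(1-t)\bar x+tq=(1-t)x^k+tq^k.$$

Then $q^k\to q$. For large $k$ we have $q^k\in D$, so $q_t\in D$ and $f_{w^k}(q_t)\le(1-t)C+tf(q^k)$. By (c) and the continuity of the convex function $f$ on $D$, we get $f_{\bar w}(q_t)\le(1-t)C+tf(q)$. Now let $t\downarrow0$. Since $f_{\bar w}$ is closed, $f_{\bar w}(\bar x)\le C$, and so $\bar x\in D$ by (b). $\square$

### 2.2. The algorithm

At a point $x\in D$, an oracle returns $u\in\mathcal{W}$ such that

$$f_u(x)\le f(x)\le f_u(x)+\delta. \tag{2.4}$$

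In [1] the tolerances $\delta^k$ may vary within a bounded set, and $\delta$ is their supremum. With these tolerances left implicit, the following is [1, Algorithm 2.1].

**Algorithm 2.1.** *Input:* $x^0\in D$, an initial weight $\nu>0$, an operator $\mathcal{M}_0$, and parameters $m_L\in(0,1)$, $\kappa>0$, $\nu_{\min}>0$ and $\alpha_1,\alpha_2,\alpha_3>1$.

1. **(Initialization)** Obtain $u^0$ from the oracle at $x^0$. Set $k=0$, $i=0$, $\hat x^0=x^0$, $\hat f^0=f_{u^0}(x^0)$ and $\widehat{\mathcal{W}}^0=\{u^0\}$.

2. **(Trial point)** Compute $x,w,\vartheta,\phi,\tau,\varpi$ by (2.1) and (2.3).

3. **(Stopping test)** Stop if $\varpi\le0$.

4. **(Weight correction)** If $\vartheta<-\kappa\tau$, divide $\nu$ by $\alpha_1$, set $i=1$ and return to Step 2. Otherwise record the current quantities as $x^{k+1},w^{k+1},\nu_k,\vartheta^k,\phi^k,\tau^k,\varpi^k$ and $L^k$.

5. **(Descent step)** Obtain $u^{k+1}$ from the oracle at $x^{k+1}$. If
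$$\hat f^k-f_{u^{k+1}}(x^{k+1})\ge m_L\vartheta^k,$$
then set $\hat x^{k+1}=x^{k+1}$, $\hat f^{k+1}=f_{u^{k+1}}(x^{k+1})$ and $i=0$, choose $\nu\in[\min\{\nu_{\min},\nu_k/\alpha_2\},\nu_k]$ and $\mathcal{M}_{k+1}$ with $\|\cdot\|_{k+1}\le\|\cdot\|_k$, and go to Step 7.

6. **(Null step)** Set $\hat x^{k+1}=\hat x^k$, $\hat f^{k+1}=\hat f^k$ and $\mathcal{M}_{k+1}=\mathcal{M}_k$. If $i=0$ and
$$\hat f^k-f_{u^{k+1}}(x^{k+1})-\langle\nabla f_{u^{k+1}}(x^{k+1}),\hat x^k-x^{k+1}\rangle\ge\varpi^k, \tag{2.5}$$
choose $\nu\in[\nu_k,\alpha_3\nu_k]$. Otherwise keep $\nu=\nu_k$.

7. **(Model update)** Choose a compact convex set $\widehat{\mathcal{W}}^{k+1}\subseteq\mathcal{W}$ containing $w^{k+1}$ and $u^{k+1}$. Increase $k$ by one and go to Step 2.

We call each execution of Step 2 a *trial*. A trial is *rejected* if Step 4 returns to Step 2. Put $\lambda=\kappa/(1+\kappa)$. By (2.3), Step 4 rejects exactly when

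$$\vartheta<\lambda\phi^2/\nu. \tag{2.6}$$

Thus $\vartheta^k\ge\lambda(\phi^k)^2/\nu_k\ge0$ for every $k$, and $\{\hat f^k\}$ is nonincreasing.

We make the following assumption, keeping its label from [1].

**(A2)** If there are infinitely many descent steps, then $\{\mathcal{M}_k\}$ has a positive definite limit.

With finitely many descent steps, $\mathcal{M}_k$ is eventually constant. As the norms $\|\cdot\|_k$ are nonincreasing, **A2** therefore gives $\mu>0$ such that $\|\cdot\|_k\ge\mu\|\cdot\|$, and hence $\|\cdot\|_k^*\le\mu^{-1}\|\cdot\|$, for all $k$.

### 2.3. Convergence analysis

Throughout this subsection, **A2** holds and the run has infinitely many iterations. That is, the algorithm neither stops nor cycles forever between Steps 2 and 4.

We shall prove that $\lim_k\hat f^k\le\inf f$. If this fails, there are $z\in D$ and $\beta>0$ such that

$$f(z)+2\beta\le\hat f^k\quad\text{for all }k. \tag{2.7}$$

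A descent step lowers $\hat f^k$ by at least $m_L\vartheta^k$, so (2.7) implies

$$\sum_{\text{descent steps }k}\vartheta^k<\infty. \tag{2.8}$$

Under (2.7) we may thus fix $K$ such that $\vartheta^k\le\beta$ at every descent step $k\ge K$.

**Lemma 2.2.** *If (2.7) holds, then $\{\hat x^k\}$ is bounded, and there is $R>0$ such that every trial, rejected or not, satisfies*

$$2\beta\le\vartheta-\frac{\phi^2}{\nu}+R\phi=\tau+R\phi. \tag{2.9}$$

*Proof.* For any trial in iteration $k$, (2.7), convexity and (2.2) give

$$\hat f^k-2\beta\ge f(z)\ge f_w(z)\ge f_w(x)+\nu\langle\hat x^k-x,z-x\rangle_k.$$

Hence

$$2\beta\le\vartheta+\nu\langle x-\hat x^k,z-x\rangle_k. \tag{2.10}$$

At a descent step $k\ge K$ we have $x=\hat x^{k+1}$ and $\vartheta\le\beta$, so this inner product is positive. Therefore

$$\|z-\hat x^{k+1}\|_{k+1}\le\|z-\hat x^{k+1}\|_k\le\|z-\hat x^k\|_k.$$

Null steps change neither the center nor the norm. So there is $R>0$ with $\mu\|z-\hat x^k\|\le\|z-\hat x^k\|_k\le R$ for all $k$. To obtain (2.9), write $z-x=(z-\hat x^k)-(x-\hat x^k)$ in (2.10) and apply the Cauchy–Schwarz inequality. $\square$

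The next lemma is the step that replaces the case analysis.

**Lemma 2.3.** *If (2.7) holds, there are $a,b,G>0$ such that every weight used by the algorithm lies in $[a,b]$, and $\|\nabla f_v(x^{k+1})\|_k^*\le G$ for all $k$ and all $v\in\mathcal{W}$.*

*Proof.* *Lower bound.* The weight is lowered only after a rejected trial or a descent step. From iteration $K$ on, both kinds of trial satisfy $\vartheta\le\beta+\lambda\phi^2/\nu$, by (2.6) and the choice of $K$. For such a trial, (2.9) gives

$$\beta\le R\phi-\frac{\phi^2}{(1+\kappa)\nu}\le\frac{(1+\kappa)R^2}{4}\,\nu.$$

So the weights that get lowered are bounded away from zero, and each is replaced by at least $\min\{\nu/\alpha_1,\nu/\alpha_2,\nu_{\min}\}$. Only finitely many trials precede iteration $K$. Hence all weights are at least some $a>0$.

*Gradient bound.* Since $\vartheta^k\ge\lambda\nu_k\|x^{k+1}-\hat x^k\|_k^2$, we have

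$$f_{w^{k+1}}(x^{k+1})+\lambda a\mu^2\|x^{k+1}-\hat x^k\|^2\le\hat f^k\le\hat f^0.$$

The centers are bounded, so Lemma 2.1 and $\|\cdot\|_k^*\le\mu^{-1}\|\cdot\|$ provide $G$. In particular, $\phi^k\le G$.

*Upper bound.* The weight is raised only at a null step satisfying (2.5). There the descent test fails, and $\vartheta^k\le\varpi^k+G^2/\nu_k$ by (2.3). Thus (2.5) gives

$$\varpi^k\le m_L\vartheta^k+\frac{G\phi^k}{\nu_k}\le m_L\varpi^k+\frac{2G^2}{\nu_k}.$$

By (2.9), $\varpi^k\ge2\beta/(1+R)$. So the weight is raised only when

$$\nu_k\le\frac{(1+R)G^2}{(1-m_L)\beta},$$

and then by a factor of at most $\alpha_3$. Hence all weights are at most some $b$. $\square$

**Proposition 2.1.** *If **A2** holds and the run has infinitely many iterations, then $\lim_k\hat f^k\le\inf f$.*

*Proof.* Suppose not, so that (2.7) holds. From (2.9) and $\lambda(\phi^k)^2\le b\vartheta^k$ we get

$$2\beta\le\vartheta^k+R\sqrt{b\vartheta^k/\lambda}.$$

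Hence there is $c>0$ with $\vartheta^k\ge c$ for all $k$. By (2.8), there are only finitely many descent steps.

Once the descent steps have ended, a rejection sets $i=1$ permanently, after which the weight cannot rise. Each rejection divides the weight by $\alpha_1$, and the weight is at least $a$, so there are only finitely many rejections. Consequently, for all large $k$, iteration $k$ is a null step with a fixed center $\hat x$, and $\nu_{k+1}\ge\nu_k$. For these $k$ we have $L^{k+1}\ge L^k$ and

$$\ell_k:=\max_{v\in\widehat{\mathcal{W}}^k}\min_yL^k(y,v)=L^k(x^{k+1},w^{k+1})\le L^k(\hat x,w^{k+1})\le f(\hat x). \tag{2.11}$$

Fix such a $k$, and write $x,w,u$ for $x^{k+1},w^{k+1},u^{k+1}$. The failure of the descent test gives

$$f_u(x)-f_w(x)>(1-m_L)\vartheta^k\ge(1-m_L)c.$$

For $t\in(0,1)$, the point $w_t=(1-t)w+tu$ lies in $\widehat{\mathcal{W}}^{k+1}$. Concavity in $w$ and the gradient inequalities at $x$ give, whenever $x+d\in D$,

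$$
\begin{aligned}
f_{w_t}(x+d)&\ge(1-t)\big(f_w(x)+\langle\nabla f_w(x),d\rangle\big)+t\big(f_u(x)+\langle\nabla f_u(x),d\rangle\big)\\
&\ge f_w(x)+\langle\nabla f_w(x),d\rangle+t(1-m_L)c-2tG\|d\|_k.
\end{aligned}
$$

Add $\frac{\nu_k}{2}\|x+d-\hat x\|_k^2$ to both sides. By (2.2), its cross term cancels $\langle\nabla f_w(x),d\rangle$, and we obtain

$$L^k(x+d,w_t)\ge\ell_k+t(1-m_L)c-2tG\|d\|_k+\frac a2\|d\|_k^2.$$

Minimizing over $d$ yields

$$\ell_{k+1}\ge\min_yL^k(y,w_t)\ge\ell_k+t(1-m_L)c-\frac{2t^2G^2}{a}.$$

For a small $t$ independent of $k$, the increment is a positive constant. Thus $\ell_k\to\infty$, which contradicts (2.11). $\square$

We can now deduce [1, Theorem 2.3].

**Theorem 2.1.** *Assume (a)–(d), (2.4) and **A2**, and suppose that Algorithm 2.1 neither stops nor cycles forever between Steps 2 and 4. Then*

$$\limsup_{k\to\infty}f(\hat x^k)\le\inf f+\delta,$$

*and every accumulation point of $\{\hat x^k\}$ is a $\delta$-optimal solution of (Min). In particular, if there are only finitely many descent steps, then $\hat x^k$ is eventually equal to a $\delta$-optimal point.*

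*Proof.* Each $\hat f^k$ is an oracle value at $\hat x^k$, so $f(\hat x^k)\le\hat f^k+\delta$ by (2.4). Proposition 2.1 gives the inequality, including when $\inf f=-\infty$. As a supremum of closed functions, $f$ is lower semicontinuous, so the bound passes to accumulation points. The last assertion holds because null steps do not move the center. $\square$

*Remark 2.1.* The argument also settles two points passed over in [1]. First, the proof of [1, Proposition 2.5] bounds the weights at descent steps by the initial weight, although null steps can raise the weight between descent steps. Lemma 2.3 allows for such increases. Second, the argument for [1, Lemma 2.4] infers bounded gradients from bounded trial points. When $D\ne\mathbb{E}$, this requires the trial points to stay away from the boundary of $D$, which is shown in Lemma 2.1.

## 3. Conclusion

We have proved the convergence theorem of Chua and Lin for all the weight, metric and model updates their algorithm permits, under their Assumption **A2** and without second derivatives. One inequality at a hypothetical better point controls both kinds of weight decrease, the weight increase and the predicted descent. The accuracy of the oracle enters only in the proof of Theorem 2.1, so Proposition 2.1 holds for any oracle that returns elements of $\mathcal{W}$.
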